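\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\indiq}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
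\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Reconstructing a partially observed Hawkes system]
{Reconstructing the whole graph of a partially observed interacting system of Hawkes processes: the optimal observation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population of $N$ Hawkes processes interacts, in the subcritical mean field regime, along a directed Erd\H{o}s--R\'enyi graph of density $p\in(0,1)$. Only $K=N^{\kappa+o(1)}$ individuals are recorded, up to time $t$. Earlier work estimates $p$ from this record. We show that the record reveals the graph itself, including the arcs between individuals that are never observed, and we determine how long this takes. Let $\kappa\in(0,1)$ with $1/\kappa\notin\mathbb N$, and put $r=\lceil 1/\kappa\rceil$ and $t_*=N^2(N^2/K)^{2r}$. If $t\ll t_*$, no estimator is asymptotically better than a constant guess. Classifying all but a small fraction $\e$ of the pairs correctly, up to relabelling, takes a time of order $t_*\log(1/\e)$. Exact reconstruction takes a time of order $t_*\log N$. The exponent of $N$ in $t_*$ jumps whenever $1/\kappa$ crosses an integer. The density, the baseline rate and the memory kernel are all unknown.
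\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Hawkes processes \cite{H} are a standard model for events that trigger one another, such as spikes, trades and messages. The usual object of interest is the graph that says who excites whom. There are two obstacles to learning it: the population is large, and only a small part of it can be recorded.

Delattre and Fournier \cite{DF} introduced a model in which the first obstacle can be studied, namely $N$ Hawkes processes in mean field interaction along a random graph of density $p$. They give the recovery of the graph as a motivation \cite[Section 1.4]{DF}, and they construct an estimator of $p$. Liu \cite{L} added the second obstacle by observing only $K$ of the processes. In the subcritical case, the estimator of \cite{L} has precision $K^{-1/2}+N/(t\sqrt K)+N/(K\sqrt t)$, up to a small loss. Liu, Xu and Zhang \cite{LXZ} then studied its fluctuations, and their paper is our starting point. Chevallier, L\"ocherbach and Ost \cite{CLO} estimate the density in a related model of binary chains. In all these works, what is learnt about the graph is the single number $p$.

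The recovery of individual arcs is best understood for sparse networks. Linkerh\"agner et al.\ \cite{Li} prove that a time of order $\log N$ is necessary and sufficient when the network is sparse, weakly coupled and fully observed. Mossel and Sridhar \cite{MS} need a polylogarithmic time in a non-stationary setting, and under partial observation their method returns the subgraph of the observed nodes. Matta, Santos and Sayed \cite{MSS} recover the observed subgraph of a dense random graph for linear diffusion dynamics. Arcs between latent nodes have been identified under structural conditions, such as tree structure \cite{SEKZ}, expansion \cite{AHJK}, or, for Hawkes processes, the presence of observed surrogates \cite{JH}.

These results do not apply to the model of \cite{L,LXZ} with $K\ll N$. There the graph is dense, each arc has strength $1/N$, and almost every arc joins two hidden individuals. We prove that the whole graph can nevertheless be reconstructed as soon as $K$ is a positive power of $N$. We also find the required observation time up to a constant factor. We know of no earlier bound on this time.

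\subsection{Setting}
The unknown parameters are $p$, $\mu$ and a measurable function $\phi:[0,\infty)\to[0,\infty)$, extended by $0$ to negative arguments. Let $\theta=(\theta_{ij})_{i,j\le N}$ have i.i.d.\ Bernoulli($p$) entries. Let $\Pi^1,\dots,\Pi^N$ be independent Poisson measures of unit intensity on $[0,\infty)^2$, independent of $\theta$. The system is
\begin{equation}\label{sys}
Z^{i}_t=\int_0^t\!\!\int_0^\infty\indiq_{\{z\le\lambda^{i}_s\}}\Pi^i(ds,dz),\qquad
\lambda^{i}_t=\mu+\frac1N\sum_{j=1}^N\theta_{ij}\int_0^{t-}\phi(t-s)\,dZ^{j}_s .
\end{equation}
It is well posed by \cite[Proposition 1]{DF}. When $\theta_{ij}=1$, we say that the arc $j\to i$ is present. The individuals in $\cO=\{1,\dots,K\}$ are \emph{observed}, and those in $\cH=\{K+1,\dots,N\}$ are \emph{hidden}. The \emph{record} is $(Z^a_s)_{a\in\cO,\,s\le t}$.

\subsection{Assumptions}
With $\Lambda=\int_0^\infty\phi(s)ds$, we assume that
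\begin{equation}\label{H}\tag{$H$}
\mu>0,\quad p\in(0,1),\quad \Lambda p\in(0,1),\quad \sup_{s\ge0}e^{\beta_0s}\phi(s)<\infty\ \text{ for some }\beta_0>0 .
\end{equation}
The number $K=K_N$ of observed individuals satisfies
\begin{equation}\label{K}\tag{$K$}
\frac{\log K}{\log N}\longrightarrow\kappa\in(0,1),\qquad 1/\kappa\notin\mathbb N .
\end{equation}
We put $r=\lceil1/\kappa\rceil\ge2$. Thus $K^{r-1}\le N^{1-\delta}$ and $K^r\ge N^{1+\delta}$ for some $\delta>0$ and all large $N$.

\subsection{Model}
We use the cluster description of \eqref{sys}, due to Hawkes and Oakes \cite{HO}. Immigrant events of each type $j\le N$ arrive at rate $\mu$ on $[0,\infty)$. An event of type $j$ at time $s$ has children of type $i$ at the points of a Poisson process of intensity $N^{-1}\theta_{ij}\phi(\cdot-s)$. An immigrant and its descendants form a \emph{cluster}, and $Z^i$ counts the events of type $i$. The record shows neither the genealogy nor any event of hidden type.

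\subsection{Main Goal}
We want to estimate $\theta$ from the record. The names of the hidden individuals cannot be learnt, so we use the loss
$$
\err(\hat\theta)=\min_\pi\frac1{N(N-1)}\sum_{i\ne j}\indiq_{\{\hat\theta_{\pi(i)\pi(j)}\ne\theta_{ij}\}},
$$
where $\pi$ runs over the permutations that fix each point of $\cO$. Loops are allowed in the model but are not counted in the loss. The better of the two constant matrices has expected loss $\min(p,1-p)$. Note that $\err(\hat\theta)\le N^{-2}$ means $\err(\hat\theta)=0$.

\subsection{Notations}
We write $\PP_\theta$ and $\E_\theta$ for probability and expectation given $\theta$. We set $\sigma=\sqrt{p(1-p)}$, $\bar\theta_{ij}=(\theta_{ij}-p)/\sigma$ and $\theta_\cO=(\theta_{ab})_{a,b\in\cO}$. For $l\in\cH$, let $x_l=(\theta_{al})_{a\in\cO}$ and $y_l=(\theta_{la})_{a\in\cO}$, and define $\bar x_l,\bar y_l$ in the same way from $\bar\theta$. For a finite set $G$, the space $\R^G$ carries the \emph{normalized} inner product $\la v,w\ra=|G|^{-1}\sum_{g\in G}v(g)w(g)$ and the associated norm $\|\cdot\|$.

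The letters $C,c,\delta$ denote positive constants that may vary from line to line. They may depend on $\mu,\phi,p,\kappa$, on the bin width $\Delta$ below, and on fixed integers such as the order of a cumulant. We always take $N$ large enough.

\section{Main result}

\subsection{Main result}
Define
$$
t_*=N^2\Big(\frac{N^2}{K}\Big)^{2r},\qquad \tau=\frac t{t_*}.
$$
In Sections \ref{sec12} and \ref{sec3} we construct an estimator $\hat\theta_{N,K,t}$. It uses only $N$, $K$, $r$, $t$ and the numbers of events of the observed individuals in consecutive bins of a fixed width $\Delta$.

\begin{theorem}\label{main}
Assume \eqref{H} and \eqref{K}.

(i) There is $\Delta_0=\Delta_0(\phi,r)$ such that, for each fixed $\Delta\ge\Delta_0$, all large $N$ and all $t\ge t_*$,
$$
\E[\err(\hat\theta_{N,K,t})]\le Ce^{-c\tau}+N^{-3}.
$$

(ii) Every estimator $\hat\theta$ based on the record, even one that uses $\mu$, $\phi$ and $p$, satisfies
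$$
\E[\err(\hat\theta)]\ge\min(p,1-p)-C\sqrt\tau-o(1).
$$

(iii) There is $\e_0\in(0,1)$ such that every such estimator satisfies, for all $\e\in[N^{-2},\e_0]$,
$$
\PP(\err(\hat\theta)\le\e)\le\frac{C\tau}{\log(1/\e)}+o(1).
$$
The terms $o(1)$ tend to $0$ as $N\to\infty$, uniformly in $t$, $\e$ and $\hat\theta$. Points (ii) and (iii) remain true if the loss is minimized over all permutations.
\end{theorem}

The upper and lower bounds match at every level of accuracy.

\begin{cor}\label{cor1}
Assume \eqref{H} and \eqref{K}. Let $t_N(\e)$ be the infimum of the times at which some estimator satisfies $\PP(\err(\hat\theta)\le\e)\ge1/2$. For large $N$ and all $\e\in[N^{-2},\e_0]$,
$$
c\,t_*\log(1/\e)\le t_N(\e)\le C\,t_*\log(1/\e).
$$
Moreover, $\PP(\err(\hat\theta_{N,K,t})=0)\to1$ if $t\ge Ct_*\log N$. If $t=o(t_*\log N)$, then $\PP(\err(\hat\theta)=0)\to0$ for every estimator.
\end{cor}

\begin{cor}\label{cor2}
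Assume \eqref{H}, and let $K=K_N\le N$ be arbitrary.

(i) If $\liminf\log K/\log N>0$, there is $A$ such that the graph without its loops can be recovered up to isomorphism at time $N^A$, with probability tending to $1$.

(ii) If $\log K/\log N\to0$, then for every $A$, every estimator at time $N^A$ has expected loss at least $\min(p,1-p)-o(1)$.
\end{cor}

\begin{remark}
We have $t_*=N^{2+2(2-\kappa)\lceil1/\kappa\rceil+o(1)}$. The exponent equals $10-4\kappa$ on $(1/2,1)$ and $14-6\kappa$ on $(1/3,1/2)$, so it falls from $11$ to $8$ as $\kappa$ increases through $1/2$.
\end{remark}

\begin{remark}
The theorem is about observation time. One step of the estimator is an exhaustive search, and we make no claim of computational efficiency. We do not determine the optimal time when $1/\kappa$ is an integer.
\end{remark}

\subsection{Heuristics for the observation time}
The joint cumulant of $n$ distinct observed individuals is a sum over genealogical trees, and it is of size $N^{1-n}$. An arc between two given hidden individuals is used by a fraction of order $N^{-2}$ of the genealogies. Its effect on the cumulant is therefore of size $N^{-n-1}$. There are about $K^n$ cumulants of order $n$, each measured with an error $t^{-1/2}$. So the cumulants of order $n$ are sensitive to the arc once $t\ge N^{2n+2}/K^n$.

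This suggests taking $n$ small, but low orders cannot tell the arcs apart. A tree with $n$ observed vertices can be cut at one vertex into branches, each containing at most $n/2$ of them. Hence all cumulants of order $n$ are functions of about $NK^{\lfloor n/2\rfloor}$ integers with few digits. These can encode the $N^2$ entries of $\theta$ only if $K^{\lfloor n/2\rfloor}\ge N$, that is, if $n\ge2r$. The choice $n=2r$ gives $t_*$.

At this order the arcs can be separated. Since $K^r\gg N$, the tensors $\bar x_l^{\otimes r}$ are nearly orthogonal, and they serve as addresses for the hidden individuals. Testing the cumulant tensor against $\bar x_j^{\otimes r}\otimes\bar x_k^{\otimes r}$ isolates the arcs between $j$ and $k$, once larger terms have been projected out. This leads to three estimators: one for $\theta_\cO$, one for the list of the pairs $(x_l,y_l)$, and one for the hidden arcs.

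Several of our tools are known. The tree formula for cumulants is due to Jovanovi\'c, Hertz and Rotter \cite{JHR}, and Achab et al.\ \cite{A} use cumulants to learn fully observed networks. We estimate cumulants by a formula of Good \cite{G}, and we expand graph statistics orthogonally as in Janson \cite{J}. Finding many latent vectors as maximizers of a moment tensor is a standard idea, see \cite{AGJ}. The lower bound uses signed compound Poisson measures, which are familiar in Poisson approximation \cite{BX}, the isometry of Last and Penrose \cite{LP}, and Fano's method.

\subsection{Plan of the paper}
Section \ref{prel} expresses the cumulants through trees and controls their empirical versions. Section \ref{matrix} studies their dependence on $\theta$. The three estimators are built in Sections \ref{sec12} and \ref{sec3}. Section \ref{info} bounds the information in the record, and Section \ref{fin} completes the proofs. The longer computations are in the appendices.

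\section{Preliminaries}\label{prel}

\subsection{Some notations}
A family of events holds \emph{with overwhelming probability} (w.o.p.) if, for every $A$, the complements have probability at most $C_AN^{-A}$, uniformly over the family. This property is stable under polynomially many intersections. We write $X\prec Y$ if, for every $\eta>0$, we have $|X|\le N^\eta Y$ w.o.p.

If $X$ is a polynomial of degree at most $k$ in the $\theta_{ij}$, hypercontractivity \cite[Theorem 10.21]{OD} gives
\begin{equation}\label{hyp}
\E[|X|^q]^{1/q}\le(Cq)^{k/2}\,\E[X^2]^{1/2}\qquad(q\ge2).
\end{equation}
For bounded $k$, the Markov and H\"older inequalities then give $X\prec\E[X^2]^{1/2}\le C\,\E|X|$. We also use these facts conditionally on some entries of $\theta$.

Fix $\rho\in(p,1)$ and $\beta\in(0,\beta_0)$ such that $\Lambda_1:=\int e^{\beta s}\phi(s)ds<1/\rho$. Put
$$
\Omega_N=\Big\{\max_i\sum_j\theta_{ij}\le\rho N\Big\},\qquad L=\lceil\log^2N\rceil .
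$$
By Hoeffding's inequality, $\PP(\Omega_N^c)\le Ne^{-cN}$. From now on we assume that $t\le Lt_*$. For larger $t$, points (ii) and (iii) of Theorem \ref{main} are trivial, and the estimator discards the data after time $Lt_*$.

\subsection{An auxiliary process}
Let $\tilde Z$ be obtained from $Z$ by deleting every event that comes more than $L$ generations, or more than $L$ time units, after its immigrant. Consider the events of generation $g$ whose immigrant arrives in $[0,t]$. Give such an event the weight $e^{\beta u}$, where $u$ is the time since that arrival. On $\Omega_N$, the expected total weight is at most $\mu tN(\Lambda_1\rho)^g$. Hence
\begin{equation}\label{trunc}
\PP_\theta(\tilde Z\ne Z\text{ on }[0,t])\le CNte^{-cL}\quad\text{on }\Omega_N,
\end{equation}
and $\tilde Z=Z$ on $[0,t]$ w.o.p. Below, clusters are those of $\tilde Z$.

Let $\cT_n$ be the set of finite rooted trees, up to isomorphism, in which $n$ distinct vertices are marked $1,\dots,n$ and every childless vertex is marked. Arcs point away from the root $o$, and $e(T)$ is the number of arcs. At most $C(e+1)^{2n}$ trees of $\cT_n$ have $e$ arcs. Indeed, suppressing the unmarked non-root vertices with one child leaves at most $2n$ vertices.

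Let $\ba\in\{1,\dots,N\}^n$. A \emph{typing} of $T$ gives the type $i_s=a_s$ to the mark $s$, and an arbitrary type $i_v\le N$ to each unmarked vertex $v$. Let $h_T(\ba)$ be the average of $\prod_{u\to v}\theta_{i_vi_u}$ over all typings. For an interval $B$ and times $\bs=(s_1,\dots,s_n)$ of the marks, put
$$
g^B_T(\bs)=\mu\,\indiq_{\{\text{depth of }T\le L\}}\int\indiq_{\{s_o\in B,\ \max\bs\le s_o+L\}}\prod_{u\to v}\phi(s_v-s_u)\prod_{v\text{ unmarked}}ds_v .
$$
Consider the ordered $n$-tuples of distinct events that lie in one cluster, with immigrant in $B$. Their intensity at types $\ba$ and times $\bs$ is
\begin{equation}\label{tree}
k^B_n(\ba,\bs)=N^{1-n}\sum_{T\in\cT_n}g^B_T(\bs)\,h_T(\ba).
\end{equation}
This is the formula of \cite{JHR}, with our truncation. To check it, let $T$ be the tree formed by the $n$ events and their ancestors. The factorial moment measures of a Poisson process are powers of its intensity, so each arc contributes $N^{-1}\theta_{i_vi_u}\phi(s_v-s_u)$. Finally, there are $N^{e(T)+1-n}$ typings.

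\begin{lemma}\label{trees}
Let $T\in\cT_n$.

(i) On $\Omega_N$, the average of $\prod_{u\to v}\theta_{i_vi_u}$ over the typings with prescribed values at $w$ given unmarked vertices is at most $\rho^{e(T)+1-n-w}$.

(ii) For all $\bs$, $\int e^{\beta(\max\bs-s_o)}\prod_{u\to v}\phi(s_v-s_u)\prod_{v\text{ unmarked}}ds_v\le C\Lambda_1^{e(T)}$.
\end{lemma}

\begin{proof}
For (i), keep one outgoing arc at each vertex whose type is free, and bound the other factors by $1$. Average over the free types, from the root downwards. Each average is at most $\rho$.

For (ii), the integrand is at most $\prod\phi_1(s_v-s_u)$, where $\phi_1(s)=e^{\beta s}\phi(s)$ is bounded. Keep one outgoing arc at each unmarked vertex, bound the other $n-1$ factors by $\sup\phi_1$, and integrate from the root downwards.
\end{proof}

It follows that
\begin{equation}\label{kb}
\begin{gathered}
g_T^B(\bs)\le C\Lambda_1^{e(T)}e^{-\beta(\max\bs-\min\bs)},\\
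k_n^B(\ba,\bs)\le CN^{1-n}e^{-\beta(\max\bs-\min\bs)}\quad\text{on }\Omega_N .
\end{gathered}
\end{equation}

\subsection{Empirical cumulants}\label{emp}
Let $2\le n\le2r$. A \emph{timing} is a vector $\iota\in\{0,1\}^n$. Coordinate $s$ is \emph{early} if $\iota_s=0$ and \emph{late} if $\iota_s=1$. With $I_s=((\iota_s-1)\Delta,\iota_s\Delta]$, put
\begin{equation}\label{deff}
g_T=\int_{I_1\times\dots\times I_n}g_T^\R(\bs)\,d\bs,\qquad f(\ba)=\sum_{T\in\cT_n}g_Th_T(\ba).
\end{equation}
If the pairs $(a_s,\iota_s)$ are distinct, then $N^{1-n}f(\ba)$ is the joint cumulant of the corresponding counts of $\tilde Z$ in two adjacent bins after time $L$.

Let $X^a_m=Z^a_{m\Delta}-Z^a_{(m-1)\Delta}$ and $M=\lfloor t/((4r+2)\Delta)\rfloor$, and let $\omega$ be a primitive $n$-th root of unity. We estimate $f$ by
$$
\hat f(\ba)=\frac{N^{n-1}}{nM}\,\mathrm{Re}\sum_{m=1}^M\prod_{s=1}^nY^{a_s}_{m+\iota_s},\qquad\text{where}\quad Y^a_m=\sum_{q=1}^n\omega^qX^a_{m+2qM}.
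$$

\begin{lemma}\label{noise}
Let $t\ge t_*$. There is an event $\mathcal G_N$, holding w.o.p., with the following property. Let $G\subset\cO^n$ be such that the pairs $(a_s,\iota_s)$ are distinct for each $\ba\in G$. For $\theta\in\Omega_N$, for $1\le x\le N$, and for any $w\in\R^G$ depending only on $\theta$,
$$
\PP_\theta\Big(\mathcal G_N\cap\Big\{|\la w,\hat f-f\ra|>C\|w\|N^{n-1}\sqrt{\frac x{t|G|}}\Big\}\Big)\le4e^{-x}.
$$
\end{lemma}

The proof is in Appendix \ref{appA}.

\section{Some estimates for the random matrix}\label{matrix}

\subsection{An orthogonal expansion}
For a set $E$ of arcs on $\{1,\dots,N\}$, loops allowed, let $\chi_E=\prod_{(j\to i)\in E}\bar\theta_{ij}$. These variables form an orthonormal basis of the functions of $\theta$.

Call deterministic weights $(g_T)_{T\in\cT_n}$ \emph{admissible} if $0\le g_T\le C\Lambda_1^{e(T)}$, and $g_T=0$ when $e(T)>nL$. The weights in \eqref{deff} are admissible. For admissible weights and $\ba\in\cO^n$, we expand
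$$
f(\ba):=\sum_Tg_Th_T(\ba)=\sum_Ef_E\,\chi_E .
$$
Let $U(E)$ be the set of endpoints of arcs of $E$ that lie outside $\{a_1,\dots,a_n\}$. Let $f^U(\ba)$ be the sum of the terms with $U(E)=U$.

\begin{lemma}\label{fourier}
Let $J$ be a set of bounded size, disjoint from $\{a_1,\dots,a_n\}$.

(i) $\sum_{E:\,U(E)\supset J}f_E^2\le CN^{-2|J|}$.

(ii) Fix $v\ge|J|$. Let $\mathcal F$ be a deterministic family of arc sets $E$ with $U(E)\supset J$ and $|U(E)|\ge v$. Then $\sum_{E\in\mathcal F}f_E\chi_E\prec N^{-(v+|J|)/2}$.
\end{lemma}

\begin{lemma}\label{coef}
Let $f$ be given by \eqref{deff}, let $a_1,\dots,a_n$ be distinct, and let $v=|U(E)|\le2$. Then
$$
f_E=N^{-v}\big(\gamma(E)+O(1/N)\big),
$$
where $\gamma(E)\ge0$ does not depend on $N$. Both $f_E$ and $\gamma(E)$ are unchanged when $\ba$ and $E$ are relabelled by the same permutation. There is $\Delta_0(\phi,r)$ such that the following holds for $\Delta\ge\Delta_0$.

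(i) $\gamma(E)=0$ if $E$ contains an undirected cycle, or two arcs pointing to the same vertex, or a directed path from a late $a_s$ to an early one. Loops and pairs of opposite arcs count as cycles.

(ii) $\gamma(E)>0$ if $E$ is contained in one of the following sets, where $l\notin\{a_1,\dots,a_n\}$:
\begin{itemize}
\item $\{a_1\to a_2\}$, when $n=2$ and only $a_1$ is early;
\item $\{l\to a_s:1\le s\le n\}$, for any timing;
\item $\{a_1\to l\}\cup\{l\to a_s:2\le s\le n\}$, when only $a_1$ is early.
\end{itemize}

(iii) Let $n=2r$, with $a_1,\dots,a_r$ early and the others late. For hidden $j\ne k$, let $E_0=\{j\to a_s:s\le r\}\cup\{k\to a_s:s>r\}$. Then
$$
\gamma_+:=\gamma(E_0\cup\{j\to k\})>\gamma_-:=\gamma(E_0\cup\{k\to j\}).
$$
\end{lemma}

Both lemmas are proved in Appendix \ref{appB}. Until the end of Section \ref{sec3}, we take $\Delta\ge\Delta_0$ and $t\ge t_*$, and $f$ is given by \eqref{deff}.

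\subsection{Removing the observed part}
Fix disjoint subsets $\Gamma_1,\dots,\Gamma_{2r+2}$ of $\cO$, each of size $K'=\lfloor K/(2r+2)\rfloor$. We call them \emph{groups}. A \emph{design} consists of a timing and a product $G=G_1\times\dots\times G_n$ of disjoint sets, with $4\le n\le2r$. Here $G_2,\dots,G_n$ are groups, and $G_1$ is either a group or a singleton $\{b\}\subset\cO$. We regard $f$ and $\hat f$ as elements of $\R^G$. In a tensor product, a vector indexed by $\cO$ is restricted to the relevant $G_s$.

Let $\theta|_{\ba}$ denote the matrix $(\theta_{a_sa_{s'}})_{s,s'}$. Let $\cN\subset\R^G$ be spanned by the functions
\begin{itemize}
\item $F(\ba)\,\psi(\theta|_{\ba})$, where $F$ does not depend on one of the group coordinates;
\item $\indiq_{\{l\notin\{a_1,\dots,a_n\}\}}\,\psi(\theta|_{(\ba,l)})$, where $l\in\cO$.
\end{itemize}
In both cases $\psi$ is arbitrary. The space $\cN$ depends only on $\theta_\cO$, and $\dim\cN\le C|G|/K$. Let $P$ be the orthogonal projection onto $\cN$, and let $P^\perp=I-P$.

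A \emph{pattern} is a set $E$ of arcs on the marks $1,\dots,n$ and on one or two extra vertices, with no extra vertex isolated. Substitute $a_s$ for the mark $s$, and distinct hidden individuals $l$ or $l,l'$ for the extra vertices. This defines a tensor $\chi_{E,l}$ or $\chi_{E,l,l'}$ in $\R^G$. Let $S_E$ be the sum of these tensors over all choices of the hidden individuals.

A pattern is \emph{full} if every group coordinate is adjacent to an extra vertex. The tensors of a pattern that is not full belong to $\cN$. Let $\cE$ be the set of full patterns with one extra vertex and with $\gamma(E)>0$.

\begin{lemma}\label{proj}
(i) Let $E$ be a full pattern with $v$ extra vertices, and let $\chi$ be one of its tensors. Then
$$
\|P\chi\|\prec K^{-1/2},\qquad \|S_E\|\prec N^{v/2},\qquad\|PS_E\|\prec N^{v/2}K^{-1/2}.
$$

(ii) We have
$$
P^\perp f=P^\perp\Big(\frac1N\sum_{E\in\cE}\gamma(E)S_E+R_1+R_2\Big),\qquad R_2=\sum_{|U|\ge2}f^U .
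$$
Here $R_1$ is a linear combination of the $S_E$, over the full patterns with one extra vertex, with deterministic coefficients $O(N^{-2})$. Moreover, $\|R_1\|\prec N^{-3/2}$ and $\|R_2\|\prec N^{-1}$.
\end{lemma}

\begin{proof}
For a full pattern, the arcs that touch hidden individuals determine both $\ba$ and the set of hidden individuals used. So, given $\theta_\cO$, the entries of $\chi$ are orthogonal and bounded. Likewise, the entries of $S_E$ are orthogonal and have second moments at most $CN^v$. A tensor $X$ with orthogonal entries, of second moments at most $B$, satisfies $\E\|PX\|^2\le B\dim\cN/|G|$. Point (i) follows from \eqref{hyp}, applied given $\theta_\cO$.

For (ii), note that $\cN$ contains $f^\emptyset$, the terms $f^{\{l\}}$ with $l\in\cO$, and the tensors of the patterns that are not full. Lemma \ref{coef} describes the remaining terms with $|U|=1$. The two bounds follow from (i) and Lemma \ref{fourier}-(ii).
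\end{proof}

\section{The first and second estimators}\label{sec12}

The \emph{midrange} of a finite list of numbers is the average of its maximum and its minimum.

\subsection{First estimator: the observed block}

\begin{prop}\label{first}
There is an estimator that equals $\theta_\cO$, loops included, w.o.p.
\end{prop}

\begin{proof}
Take $n=2$, with $a$ early and $b$ late. We apply Lemma \ref{noise} with $|G|=1$ and $x=L$, and Lemma \ref{fourier}-(ii) with $v=1$. They give $\hat f(a,b)=f^\emptyset(a,b)+o(1)$ for all $a,b\in\cO$, w.o.p. For $a\ne b$, Lemma \ref{coef} gives
$$
f^\emptyset(a,b)=\gamma(\emptyset)+\gamma(\{a\to b\})\,\bar\theta_{ba}+O(1/N),\qquad\gamma(\{a\to b\})>0 .
$$
Both values of $\theta_{ba}$ occur w.o.p. So $\theta_{ba}=1$ exactly when $\hat f(a,b)$ exceeds the midrange of the off-diagonal entries.

For $a=b$, we have $f^\emptyset(a,a)=\E[f(a,a)\mid\theta_{aa}]$. All the $h_T$ are nondecreasing in $\theta$, and the tree $1\to2$ contributes $c\,\theta_{aa}$. So the two possible values differ by at least $c$, and the same rule applies to the diagonal entries.
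\end{proof}

The projection $P$ is thus known w.o.p.

\subsection{Second estimator: the arcs between observed and hidden individuals}
Here we use designs with $n=r+2$. For each group $\Gamma$, fix an $N^{-1}$-net of the unit sphere of $\R^\Gamma$ with at most $(3N)^{K'}$ points. To \emph{round} a vector is to normalize it and take a nearest point of the net. Let $\mathbb U$ be the set of tensors $u=u_1\otimes\dots\otimes u_n$ with factors in these nets, where $u_1=1$ if $G_1=\{b\}$. Put
$$
\Phi(u)=N\la u,P^\perp\hat f\ra .
$$

The \emph{elementary vectors} of $l\in\cH$ on a group are $a\mapsto\bar\theta_{al}$ and $a\mapsto\bar\theta_{la}$. When $G_1=\{b\}$, we also include their products with $\bar\theta_{ab}$ or with $\bar\theta_{ba}$. A pattern $E\in\cE$ has no cycle. Hence $\chi_{E,l}$ is a tensor product of elementary vectors of $l$, multiplied when $G_1=\{b\}$ by one of the scalars $1,\bar\theta_{bl},\bar\theta_{lb}$.

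By Hoeffding's inequality, the Gram matrix of the elementary vectors on a group is, w.o.p., entrywise within $K^{-2/5}$ of the identity. Any family of $O(K^{1/5})$ of them then satisfies $\sum_z\la u_s,z\ra^2\le1+O(K^{-1/5})$ for all unit vectors $u_s$. This has two consequences. First, the set
$$
\cL(u)=\Big\{l\in\cH:\max_{E\in\cE}|\la u,\chi_{E,l}\ra|>K^{-1/10}\Big\}
$$
has at most $CK^{1/5}$ elements. Indeed, each of its elements has an elementary vector $z$ with $\la u_2,z\ra^2\ge cK^{-1/5}$. Second, if $z_{l,s}$ is any elementary vector of $l$ on $G_s$, H\"older's inequality gives
\begin{equation}\label{holder}
\sum_{l\in\cL(u)}\prod_{s=2}^4|\la u_s,z_{l,s}\ra|^{2/3}\le1+CK^{-1/5},\qquad\text{so}\quad\sum_{l\in\cL(u)}|\la u,\chi_{E,l}\ra|^{2/3}\le C
\end{equation}
for every $E\in\cE$.

The next lemma, proved in Appendix \ref{appC}, says that only the individuals in $\cL(u)$ contribute to $\Phi(u)$.

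\begin{lemma}\label{unif}
W.o.p., uniformly in $u\in\mathbb U$,
$$
\Phi(u)=\sum_{l\in\cL(u)}\sum_{E\in\cE}\gamma(E)\la u,\chi_{E,l}\ra+O(N^{-\delta}).
$$
\end{lemma}

\begin{prop}\label{second}
There is an estimator that equals the list $(x_l,y_l)_{l\in\cH}$, up to its order, w.o.p.
\end{prop}

\begin{proof}
All statements below hold w.o.p., and all error terms are uniform.

\smallskip
{\bf Step 1.} We find one approximate address for each hidden individual. Use the design $\Gamma_1\times\dots\times\Gamma_{r+2}$, with only the first coordinate early. By Lemma \ref{coef}, the set $\cE$ has two elements. They are the star pointing from the extra vertex to all the marks, and the same star with its first arc reversed. Let $\gamma_0,\gamma_1$ be their coefficients, and let $\gamma_*=(\gamma_0^2+\gamma_1^2)^{1/2}$. Then
$$
\sum_{E\in\cE}\gamma(E)\chi_{E,l}=\gamma_*v_l,\qquad v_l=\frac{\gamma_0\bar x_l+\gamma_1\bar y_l}{\gamma_*}\otimes\bar x_l^{\otimes(r+1)} .
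$$
Each factor of $v_l$ has norm $1+O(K^{-2/5})$. Lemma \ref{unif} and \eqref{holder} give
$$
\Phi(u)\le\gamma_*\max_{l\in\cH}|\la u,v_l\ra|^{1/3}+O(N^{-\delta}).
$$
If $u$ is obtained by rounding the factors of $v_j$, then $\cL(u)=\{j\}$ and $\Phi(u)=\gamma_*+O(N^{-\delta})$.

Consider the $u\in\mathbb U$ with $\Phi(u)\ge(1-1/\log N)\max\Phi$. Each of them satisfies $|\la u,v_j\ra|=1-o(1)$ for some $j\in\cH$, and every $j$ occurs. Among them, select a maximal family whose pairwise inner products lie in $[-1/2,1/2]$. This family contains exactly one $u$ for each $j\in\cH$, and this $u$ satisfies
\begin{equation}\label{close}
\|u_s-\epsilon_s\bar x_j\|=o(1)\quad\text{for }2\le s\le n,\text{ with some }\epsilon_s\in\{-1,1\}.
\end{equation}

\smallskip
{\bf Step 2.} We turn \eqref{close} into exact information. Let $b\in\cO$ lie outside $G_2\cup\dots\cup G_n$. There are at least $K/2$ such $b$. Let $\Phi_b$ be the value of $\Phi$ at $u'=1\otimes u_2\otimes\dots\otimes u_n$ for the design $\{b\}\times G_2\times\dots\times G_n$.

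By \eqref{close}, we have $\la u',\chi_{E,l}\ra=o(1)$ unless $l=j$ and all the vectors in $\chi_{E,j}$ are $\bar x_j$. By \eqref{holder}, these small terms have sum $o(1)$ over $\cL(u')$. So Lemma \ref{unif} gives
$$
\Phi_b=\epsilon\big(\gamma'+\gamma'_0\bar\theta_{bj}+\gamma'_1\bar\theta_{jb}\big)+o(1),\qquad\epsilon=\epsilon_2\cdots\epsilon_n .
$$
The constants depend only on the timing. By Lemma \ref{coef}, $\gamma'$ and $\gamma'_0$ are positive. The average of $\Phi_b$ over $b$ is $\epsilon\gamma'+o(1)$, so its sign gives $\epsilon$.

First take $b$ late and the other coordinates early. Then $\gamma_1'=0$, and $\theta_{bj}=1$ exactly when $\epsilon\Phi_b$ exceeds the midrange of these values. Next take $b$ early and the other coordinates late. Then $\gamma_1'>0$. The same rule, applied among the $b$ with a given value of $\theta_{bj}$, yields $\theta_{jb}$.

\smallskip
{\bf Step 3.} We now know $x_j$ on the other $r+1$ groups. On each of them, we subtract its empirical mean and round. This gives vectors satisfying \eqref{close}. Step 2, applied with these groups, yields $\theta_{bj}$ and $\theta_{jb}$ for the remaining $b$.
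\end{proof}

\section{The third estimator}\label{sec3}

We use the design $\Gamma_1\times\dots\times\Gamma_{2r}$, with the first $r$ coordinates early and the others late. Let $S_0=\sum_{l\in\cH}\bar x_l^{\otimes2r}$. For $1\le s\le2r$, let $S_s$ be the same sum with the $s$-th factor replaced by $\bar y_l$. By Lemma \ref{coef}-(i), these tensors include all the $S_E$ with $E\in\cE$.

Let $Q$ be the orthogonal projection onto the orthogonal complement of $\cN+\mathrm{span}(S_0,\dots,S_{2r})$. For hidden $j\ne k$, put
$$
w_{jk}=\bar x_j^{\otimes r}\otimes\bar x_k^{\otimes r},\qquad W_{jk}=N^2\la w_{jk},Q\hat f\ra .
$$
Modulo $\cN$, replacing $\bar x_l,\bar y_l$ by $x_l,y_l$ multiplies $w_{jk}$ and $S_s$ by $\sigma^{2r}$. So, when the first two estimators succeed, we can compute $Q$ and the numbers $\sigma^{2r}W_{jk}$ without knowing any parameter.

\begin{prop}\label{signal}
W.o.p., for all hidden $j\ne k$,
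$$
N^2\la w_{jk},Qf\ra=\gamma(E_0)+\gamma_+\bar\theta_{kj}+\gamma_-\bar\theta_{jk}+O(N^{-\delta}).
$$
\end{prop}

\begin{proof}
Write $w=w_{jk}$ and $R=R_1+R_2$.

\smallskip
{\bf Step 1.} By Lemma \ref{proj},
$$
Qf=QR=P^\perp R-\sum_{s=0}^{2r}\alpha_sP^\perp S_s,
$$
where the last sum is an orthogonal projection of $R$. We bound the coefficients $\alpha_s$.

Expand $\la S_s,S_{s'}\ra$ as a sum over $l,l'$. The terms with $l=l'$ contribute $N(\indiq_{\{s=s'\}}+o(1))$. Each other term is a product of $2r$ inner products that are $\prec K^{-1/2}$, so these terms contribute $\prec N^2K^{-r}\le N^{1-\delta}$. Also, $\|PS_s\|^2\prec N/K$. Thus the Gram matrix of the $P^\perp S_s$ is $N(I+o(1))$ w.o.p., and
$$
|\alpha_s|\le2N^{-1/2}\|R\|\prec N^{-3/2}.
$$

\smallskip
{\bf Step 2.} Let $X\in\R^G$ be a function of $\theta$. We claim that
\begin{align*}
\la w,P^\perp X\ra&\prec K^{-r}\|X\|&&\text{if $X$ depends on neither $x_j$ nor $x_k$},\\
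\la w,P^\perp X\ra&\prec K^{-r/2}\|X\|&&\text{if $X$ depends on at most one of them}.
\end{align*}
In the first case, condition on all entries of $\theta$ except $x_j$ and $x_k$. Then $P^\perp X$ is fixed and the entries of $w$ are orthonormal, so the second moment is at most $\|X\|^2/|G|$. In the second case, suppose that $X$ does not depend on $x_k$. Contract $P^\perp X$ with the bounded tensor $\bar x_j^{\otimes r}$, and argue in the same way in the last $r$ coordinates. In both cases we conclude by \eqref{hyp}.

Split $S_s$ into the term $l=j$, the term $l=k$ and the rest, whose norm is $\prec\sqrt N$. Since $N\le K^r$, the claim gives $\la w,P^\perp S_s\ra\prec K^{-r/2}$.

Next, split $R$ according to the value of $U\cap\{j,k\}$. By Lemma \ref{fourier}-(ii), the part that involves neither individual has norm $\prec N^{-1}$. The two parts that involve exactly one have norm $\prec N^{-3/2}$. The part that involves both differs from $f^{\{j,k\}}$ by a tensor of norm $\prec N^{-5/2}$. Finally, $\|f^{\{j,k\}}\|\le CN^{-2}$ and $\|Pw\|\prec K^{-1/2}$. Altogether,
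$$
N^2\la w,Qf\ra-N^2\la w,f^{\{j,k\}}\ra\prec\frac N{K^r}+\sqrt{\frac N{K^r}}+\frac1{\sqrt K}.
$$

\smallskip
{\bf Step 3.} By Lemma \ref{coef}, $N^2f^{\{j,k\}}=\sum_E(\gamma(E)+O(1/N))\chi_{E,j,k}$, where $E$ runs over the patterns with two extra vertices. Condition on $\theta|_{(j,k)}$. Then $\la w,\chi_{E,j,k}\ra$ is an average over $\ba\in G$ of bounded variables, and two of them are independent when the two tuples have no common coordinate. The conditional variance is therefore $O(1/K)$, and by \eqref{hyp} the deviation from the conditional mean is $\prec K^{-1/2}$.

This mean equals $\chi_{E'}$ if $E=E_0\cup E'$ with $E'$ a set of arcs within $\{j,k\}$, and it is zero otherwise. By Lemma \ref{coef}-(i), only $E'=\emptyset$, $\{j\to k\}$ and $\{k\to j\}$ contribute.
\end{proof}

We now complete the definition of $\hat\theta_{N,K,t}$. The entries with an observed endpoint come from Propositions \ref{first} and \ref{second}. Let $\hat p$ be the mean entry of the estimated block $\theta_\cO$, and put $q=\hat p^2(1-\hat p)^2$. Let $W_*$ be the average of the empirical quantiles of orders $q$ and $1-q$ of the $W_{jk}$. We set
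$$
\hat\theta_{kj}=\indiq_{\{W_{jk}>W_*\}}.
$$
This rule is not affected by the factor $\sigma^{2r}$. Hidden loops are set to zero. If some step cannot be carried out, the estimator returns the zero matrix.

\section{The information contained in the record}\label{info}

We show that the record can be simulated from two objects. The first contains the cumulants of order less than $2r$, and it takes few values. The second is a noisy observation of the cumulants of higher order.

\subsection{The cumulants of low order}
Let $\cB$ be the collection of the entries $\theta_{ij}$ with $i\in\cO$, $j\in\cO$ or $i=j$. Let $\Sigma$ consist of $\cB$ and of all the numbers $h_T(\ba)$ with $n\le2r-1$, $T\in\cT_n$, $e(T)\le nL$ and $\ba\in\cO^n$.

\begin{lemma}\label{low}
There is $\delta_0\in(0,1)$ such that $\Sigma$ takes at most $\exp(N^{2-\delta_0})$ values.
\end{lemma}

\begin{proof}
Each such tree $T$ has a vertex $v$ whose removal leaves components with at most $n/2$ marks, hence with at most $r-1$ marks. To find $v$, walk from any vertex towards the component with more than half of the marks, as long as there is one.

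Attach $v$ to each component as an additional mark. This gives trees $T'\in\cT_{n'}$ with $n'\le r$. Given the type $j$ of $v$, the average over the typings of $T$ is the product of the numbers $h_{T'}(\ba',j)$, where $\ba'$ lists the types of the old marks of $T'$.

So $\Sigma$ is determined by $\cB$ and by the numbers $h_{T'}(\ba',j)$ with $n'\le r$, $e(T')\le2rL$, $\ba'\in\cO^{n'-1}$ and $j\le N$. There are at most $CL^{2r+1}K^{r-1}N$ of them, and each takes at most $N^{2rL}+1$ values. The collection $\cB$ has at most $3NK$ bits. We conclude because $K\le K^{r-1}\le N^{1-\delta}$.
\end{proof}

\subsection{Clusters in a Poisson background}
Let $\mathbb X=\cO\times[0,2L)$ and $c_0=\mu e^{-\Lambda}/4$. Let $\sm$ be $c_0$ times the product of counting measure and Lebesgue measure on $\mathbb X$, and put $V=\sm(\mathbb X)=2c_0KL$. Let $\sP_0$ be the law of the Poisson process of intensity $\sm$.

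We consider finite signed measures on the finite configurations of $\mathbb X$. Their convolution $*$ corresponds to superposition. If $\nu$ has total mass $\nu(1)$, put
$$
\Exp\nu=e^{-\nu(1)}\sum_{i\ge0}\frac{\nu^{*i}}{i!}.
$$
Then $\Exp(\nu+\nu')=\Exp\nu*\Exp\nu'$. For $\nu\ge0$, this is the law of the superposition of a Poisson family of configurations with intensity $\nu$.

For $x\in\mathbb X^n$ and a function $F$ of a configuration, let
$$
D^n_xF(\xi)=\sum_{S\subset\{1,\dots,n\}}(-1)^{n-|S|}F\big(\xi+\{x_s:s\in S\}\big).
$$
Fix $n_0\ge2r$ such that $N(V/N)^{n_0+1}\le N^{-4r-4}$ for large $N$. Let $\sd=(\sd_1,\dots,\sd_{n_0})$ be a family of bounded symmetric functions $\sd_n$ on $\mathbb X^n$. We define a signed measure $\nu[\sd]$ on the nonempty configurations by
\begin{equation}\label{defnu}
\int F\,d\nu[\sd]=\sum_{n=1}^{n_0}\frac1{n!}\int D^n_xF(\emptyset)\,\sd_n(x)\,\sm^n(dx)\qquad\text{when }F(\emptyset)=0 .
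\end{equation}

\begin{lemma}\label{mask}
There is $\alpha_0>0$ with the following property. Call $\sd$ \emph{small} if $\sup|\sd_n|\le\alpha_0V^{-n}$ for all $n\le n_0$. To each small $\sd$ one can associate a probability measure $\sP[\sd]$ so that, for all small $\sd$ and $\sd'$,
\begin{gather*}
\big\|\sP[\sd]-\sP_0*\Exp\nu[\sd]\big\|_{TV}\le Ce^{-V},\\
\KL\big(\sP[\sd]\,\|\,\sP[\sd']\big)\le C\sum_{n=1}^{n_0}\int(\sd_n-\sd_n')^2\,d\sm^n .
\end{gather*}
\end{lemma}

The proof is in Appendix \ref{appD}.

\subsection{Reduction of the record}
Let $k_n$ be the restriction of $c_0^{-n}k_n^{[0,L)}$ to $\mathbb X^n$, and put $\sd^\theta_n=k_n-\E[k_n\mid\cB]$.

The expansion of $h_T(\ba)-\E[h_T(\ba)\mid\cB]$ involves only sets $E$ that contain an arc between two distinct hidden individuals. Lemma \ref{fourier}-(ii), applied to one tree at a time, gives
$$
\Lambda_1^{e(T)}\big(h_T(\ba)-\E[h_T(\ba)\mid\cB]\big)\prec N^{-1}.
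$$
Only $O(L^{2n+1})$ trees contribute to \eqref{tree}, so $\sup|\sd_n^\theta|\prec N^{-n}$. Therefore the event
$$
\Omega_N'=\Omega_N\cap\big\{\sup|\sd^\theta_n|\le N^{(1-\kappa)/2-n}\text{ for all }n\le n_0+1\big\}
$$
holds w.o.p.

Let $\sd^{\rm low}$ be the family $(\sd_n^\theta\indiq_{\{n<2r\}})_{n\le n_0}$. It is a function of $\Sigma$. Let $\sd^{\rm high}$ be the family $(\sd_n^\theta\indiq_{\{n\ge2r\}})_{n\le n_0}$ on $\Omega_N'$, and zero elsewhere. Both families are small on $\Omega_N'$, because $V=N^{\kappa+o(1)}$. With $M'=\lceil t/L\rceil$, let $\cY$ be a random variable whose law given $\theta$ is
$$
\sQ_\theta=\sP[\sd^{\rm high}]^{\otimes M'}.
$$

\begin{prop}\label{reduc}
(i) There is a randomized function of $(\Sigma,\cY)$ whose joint law with $\theta$ is within $o(1)$, in total variation, of the joint law of the record and $\theta$.

(ii) Let $\theta'$ be obtained from $\theta$ by resampling each entry outside $\cB$, independently, with probability $\varrho\in(0,1]$. Then
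$$
\E\big[\KL(\sQ_\theta\,\|\,\sQ_{\theta'})\big]\le C\varrho N^2\tau+1 .
$$
\end{prop}

\begin{proof}
(i) By \eqref{trunc}, we may work with $\tilde Z$. The \emph{trace} of a cluster is the set of its events of observed type. Let $\nu_\theta$ be the intensity measure of the nonempty traces of the clusters with immigrant in $[0,L)$. These traces lie in $\mathbb X$.

An immigrant has no child with probability at least $e^{-\Lambda}$. Hence $\nu_\theta\ge\nu_0$ for every $\theta$, where $\nu_0$ describes single points arriving at rate $4c_0$ on $\cO\times[0,L)$. We redistribute these points over a window twice as long, and define the probability measure
$$
\mathsf B_\theta=\Exp(\nu_\theta-\nu_0)*\sP_0*\sP_0 .
$$
Take $M'$ independent samples of $\mathsf B_\theta$, and shift them by $0,L,2L,\dots$ Superpose them, add Poisson points of rate $2c_0$ on $\cO\times[0,L)$, and restrict to $[0,t]$. The result has the law of the record of $\tilde Z$ given $\theta$.

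We now factorize $\mathsf B_\theta$. Let $|F|\le1$ with $F(\emptyset)=0$. The difference
$$
F(\xi)-\sum_{S\subset\xi,\ 1\le|S|\le n_0}D_S^{|S|}F(\emptyset)
$$
vanishes if $|\xi|\le n_0$. Otherwise its modulus is at most $C|\xi|^{n_0}\le C\binom{|\xi|}{n_0+1}$. Integrating against $\nu_\theta$, we get
$$
\big\|\nu_\theta-\nu[(k_n)_{n\le n_0}]\big\|_{TV}\le C\int k_{n_0+1}\,d\sm^{n_0+1}.
$$
The same inequality holds for $\bar\nu=\E[\nu_\theta\mid\cB]$ and the functions $\E[k_n\mid\cB]$. On $\Omega_N'$, both right-hand sides are $O(N^{-4r-4})$, by \eqref{kb} and the choice of $n_0$. So there is a signed measure $\nu'$, with $\|\nu'\|_{TV}=O(N^{-4r-4})$, such that
$$
\mathsf B_\theta=\Exp(\bar\nu-\nu_0)*\big(\sP_0*\Exp\nu[\sd^{\rm low}]\big)*\big(\sP_0*\Exp\nu[\sd^{\rm high}]\big)*\Exp\nu' .
$$
By Lemma \ref{mask}, this is within $O(N^{-4r-4})$ of
$$
\Exp(\bar\nu-\nu_0)*\sP[\sd^{\rm low}]*\sP[\sd^{\rm high}].
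$$
The first two factors are probability measures determined by $\Sigma$, and $\cY$ supplies $M'$ samples of the third. Since $M'\le N^{4r+2}$, the total error is $o(1)$.

(ii) Fix $n$ and $(\ba,\bs)\in\mathbb X^n$. By \eqref{kb}, the weights $e^{\beta(\max\bs-\min\bs)}g_T^{[0,L)}(\bs)$ are admissible. Let $f$ and $f'$ be the values of the corresponding series at $\theta$ and $\theta'$. Let $m(E)$ be the number of arcs of $E$ between distinct hidden individuals. By Lemma \ref{fourier}-(i),
\begin{align*}
\E[(f-f')^2]&=2\sum_E\big(1-(1-\varrho)^{m(E)}\big)f_E^2\\
&\le2\varrho\sum_{j\ne k\in\cH}\ \sum_{E:\,U(E)\supset\{j,k\}}f_E^2\le C\varrho N^{-2}.
\end{align*}
Multiply by $N^{2-2n}e^{-2\beta(\max\bs-\min\bs)}$ and integrate over $\mathbb X^n$. This gives
$$
\E\int(\sd^\theta_n-\sd_n^{\theta'})^2d\sm^n\le C\varrho L\Big(\frac K{N^2}\Big)^n .
$$
We sum over $2r\le n\le n_0$ and apply Lemma \ref{mask}. The event on which $\theta$ and $\theta'$ both lie in $\Omega_N'$ contributes at most
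$$
C\varrho(t+L)(K/N^2)^{2r}=C\varrho N^2\tau+o(1).
$$
Its complement contributes $o(1)$, because the divergence never exceeds $CM'$.
\end{proof}

\section{Proof of the main result}\label{fin}

\begin{proof}[Proof of Theorem \ref{main}-(i)]
By Propositions \ref{first} and \ref{second}, it remains to count the errors on hidden pairs. The right-hand side of Proposition \ref{signal}, without its error term, takes the values
$$
v_{00}\le v_{01}<v_{10}\le v_{11},
$$
indexed by $(\theta_{kj},\theta_{jk})$. They satisfy $v_{00}+v_{11}=v_{01}+v_{10}$. Put $\eta=(v_{10}-v_{01})/5$, which is a positive constant by Lemma \ref{coef}-(iii). Call $(j,k)$ \emph{bad} if $W_{jk}$ is at distance more than $\eta$ from the value indexed by $(\theta_{kj},\theta_{jk})$.

We apply Lemma \ref{noise} to $w=Qw_{jk}$, which has bounded norm. Outside an event of probability $4e^{-x}$, we have on $\mathcal G_N\cap\Omega_N$
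$$
N^2|\la w_{jk},Q(\hat f-f)\ra|\le CN^{2r+1}\sqrt{\frac x{tK^{2r}}}=C\sqrt{\frac x\tau}.
$$
Take $x=c\tau$ with $c$ small. We may assume that $x\ge1$, since otherwise there is nothing to prove. By Proposition \ref{signal}, the proportion $\mathsf b$ of bad pairs then satisfies $\E[\mathsf b]\le4e^{-c\tau}+N^{-4}$.

W.o.p., the proportions of pairs of types $00$ and $11$ are $(1-p)^2+o(1)$ and $p^2+o(1)$. Both exceed $q=p^2(1-p)^2+o(1)$ by a positive constant. So, if $\mathsf b$ is below a small constant $c_1$, the two quantiles are within $\eta$ of $v_{00}$ and $v_{11}$. Then $W_*$ is within $\eta$ of $(v_{01}+v_{10})/2$, and every pair that is not bad is classified correctly. Hence $\err(\hat\theta_{N,K,t})\le\mathsf b/c_1$ w.o.p., and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}-(ii) and (iii)]
We allow all permutations in the loss. By Proposition \ref{reduc}-(i), at the cost of a term $o(1)$ we may assume that $\hat\theta=\Psi(\Sigma,\cY,\upsilon)$, where $\upsilon$ is an independent random variable.

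(ii) Take $\varrho=1$ in Proposition \ref{reduc}-(ii). By convexity of the divergence, the mutual information satisfies $I(\theta;\cY\mid\cB)\le CN^2\tau+1$. Let $\tilde\theta$ be $\hat\theta$ relabelled by a permutation that attains the loss. The entries of $\theta$ are independent, so Lemma \ref{low} gives
$$
\sum_{i\ne j}I(\theta_{ij};\tilde\theta_{ij})\le I(\theta;\tilde\theta)\le N^{2-\delta_0}+CN^2\tau+1+\log N! .
$$
A guess independent of $\theta_{ij}$ is wrong with probability at least $\min(p,1-p)$. By Pinsker's inequality,
$$
\PP(\tilde\theta_{ij}\ne\theta_{ij})\ge\min(p,1-p)-\sqrt{I(\theta_{ij};\tilde\theta_{ij})/2}.
$$
We average over $i\ne j$ and use the concavity of the square root.

(iii) We may assume that $\e\ge N^{-\delta_0/2}$. Indeed, raising $\e$ to this value enlarges the event and changes $\log(1/\e)$ by a bounded factor. Put $\varrho=8\e/\sigma^2$, and choose $\e_0\le e^{-2}$ so small that $\varrho\le\sqrt\e$.

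Let $\mathcal A(\cY,\upsilon)$ be the set of matrices within loss $\e$ of $\Psi(s,\cY,\upsilon)$ for some possible value $s$ of $\Sigma$. Counting these values, the permutations, the loops and the erroneous entries, we get
$$
\log|\mathcal A|\le N^{2-\delta_0}+\log N!+N+\e N^2\log(e/\e)\le2\e N^2\log(1/\e).
$$
Let $\theta'$ be as in Proposition \ref{reduc}, independent of $(\cY,\upsilon)$ given $\theta$. Let $D$ be the number of entries where $\theta'$ differs from $\theta$. It is binomial with mean $(16+o(1))\e N^2$. So the event $\mathcal D=\{\theta\in\mathcal A,\ D\ge8\e N^2\}$ satisfies
$$
\PP(\mathcal D)\ge\PP(\err(\hat\theta)\le\e)-o(1).
$$

Let $\PP'$ be the law of $(\theta,\theta',\cY,\upsilon)$ when $\cY$ is drawn from $\sQ_{\theta'}$ instead. Under $\PP'$, the matrix $\theta$ is independent of $\mathcal A$ given $\theta'$. The pair $(\theta,\theta')$ is exchangeable, so each matrix that differs from $\theta'$ in $D$ entries has conditional probability at most $\varrho^D$. Hence
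$$
\PP'(\mathcal D)\le\e^{-2\e N^2}\varrho^{8\e N^2}\le\e^{2\e N^2}.
$$
The data processing inequality gives $\PP(\mathcal D)\log(1/\PP'(\mathcal D))\le\KL(\PP\|\PP')+\log2$. By Proposition \ref{reduc}-(ii),
$$
\PP(\mathcal D)\le\frac{C\e N^2\tau+2}{2\e N^2\log(1/\e)}\le\frac{C\tau}{\log(1/\e)}+o(1).
$$
This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor1} and \ref{cor2}]
The upper bounds in Corollary \ref{cor1} follow from Theorem \ref{main}-(i) and Markov's inequality. The lower bounds follow from Theorem \ref{main}-(iii).

For Corollary \ref{cor2}, apply the theorem with $\lfloor N^\kappa\rfloor$ observed individuals, where $\kappa>0$ is small and irrational. In case (i), this uses only part of the record. In case (ii), it gives the estimator more than the record, and $N^A=o(t_*)$ when $\kappa$ is small enough.
\end{proof}

\appendix

\section{Proof of Lemma \ref{noise}}\label{appA}

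Fix $\theta\in\Omega_N$, and compute all counts from $\tilde Z$. The clusters form a Poisson process. So the joint cumulant of $X^{b_1}_{m_1},\dots,X^{b_k}_{m_k}$ is the expected number of $k$-tuples of events, not necessarily distinct, that lie in one cluster and have the prescribed types and bins. Sorting the tuples by their coincidences and using \eqref{kb}, we get
\begin{equation}\label{cum}
0\le\mathrm{cum}(X^{b_1}_{m_1},\dots,X^{b_k}_{m_k})\le CN^{1-\#\{b_1,\dots,b_k\}}e^{-c\max|m_i-m_j|}.
\end{equation}
In particular, each moment of the counts is bounded. Together with \eqref{trunc}, this shows that the event
$$
\mathcal G_N=\{\tilde Z=Z\text{ on }[0,t]\}\cap\{X^a_m\le N^{1/(4r)}\text{ for all }a\in\cO,\ m\le t/\Delta\}
$$
holds w.o.p.

The process $\tilde Z$ has stationary increments after time $L$. Its restrictions to time sets at mutual distance more than $L$ are independent. Hence the $n$ arrays $(X^a_{m+2qM})_{a\in\cO,\,m\le M+1}$, for $1\le q\le n$, are i.i.d. A joint cumulant of $i$ variables $Y$ and $i'$ variables $\overline Y$ is therefore $\sum_q\omega^{q(i-i')}$ times the corresponding cumulant of the counts. It vanishes unless $n$ divides $i-i'$.

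Put $\zeta_{\ba,m}=\prod_sY^{a_s}_{m+\iota_s}$. The moment--cumulant formula gives $\E_\theta\zeta_{\ba,m}=nN^{1-n}f(\ba)$, so $\hat f$ is unbiased. It also expresses the Hermitian covariance of $\zeta_{\ba,m}$ and $\zeta_{\ba',m'}$ as a sum over partitions in which every block meets both products.

Fix $(\ba,m)$ and one such block. There are at most $CK^i$ choices for the entries of $\ba'$ in this block that bring $i$ new individuals into it. By \eqref{cum}, each of these choices has weight at most $CN^{-i}e^{-c|m-m'|}$. Hence
$$
\sum_{\ba',m'}|\mathrm{Cov}_\theta(\zeta_{\ba,m},\zeta_{\ba',m'})|\le C,
$$
and the covariance matrix has bounded operator norm.

Assume $\|w\|=1$, and put $\xi_m=|G|^{-1/2}\,\mathrm{Re}\sum_{\ba}w(\ba)\zeta_{\ba,m}$. Then
$$
\la w,\hat f-f\ra=\frac{N^{n-1}}{nM|G|^{1/2}}\sum_{m=1}^M(\xi_m-\E_\theta\xi_m),
$$
and the variance of a sum of $i$ of the $\xi_m$ is at most $Ci$.

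Let $\xi_m'=\xi_m$ if all the counts entering $\xi_m$ are at most $N^{1/(4r)}$, and let $\xi'_m=0$ otherwise. Then $\xi_m'=\xi_m$ on $\mathcal G_N$, and $|\xi_m'|\le CK^rN^{1/2}$. Moreover, $\E_\theta(\xi_m-\xi'_m)^2$ is smaller than any power of $1/N$.

Cut $\{1,\dots,M\}$ into consecutive blocks of length $\lceil L/\Delta\rceil+2$, the last one possibly shorter. The sums of the $\xi_m'$ over the even blocks are independent, and so are those over the odd blocks. By Bernstein's inequality, with probability at least $1-4e^{-x}$,
$$
\Big|\sum_{m=1}^M(\xi'_m-\E_\theta\xi_m)\Big|\le C\big(\sqrt{Mx}+xLK^rN^{1/2}\big).
$$
The first term dominates, because $x\le N$ and $M\ge cN^{4r+2}K^{-2r}\ge L^2N^2K^{2r}$. \qed

\section{Proof of Lemmas \ref{fourier} and \ref{coef}}\label{appB}

Outside $\Omega_N$, all the series below are bounded by $e^{CL}$. Since $\PP(\Omega_N^c)\le Ne^{-cN}$, this event contributes less than any power of $1/N$ to their moments.

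\subsection{Proof of Lemma \ref{fourier}}
Let $f_{[J]}$ be the part of $f(\ba)$ that comes from the typings whose range contains $J$. The other typings give functions orthogonal to every $\chi_E$ with $U(E)\supset J$. So the sum in (i) is at most $\E[f_{[J]}^2]$. Choose the vertices that carry the types in $J$, and apply Lemma \ref{trees}-(i). On $\Omega_N$, this gives
$$
0\le f_{[J]}\le CN^{-|J|}\sum_{e\ge0}(e+1)^{2n+|J|}(\Lambda_1\rho)^e\le CN^{-|J|},
$$
which proves (i).

For (ii), fix a large integer $v_0$. For $v\le v'<v_0$, the terms with $|U(E)|=v'$ form a polynomial of bounded degree. By (i), its second moment is at most $CN^{v'-|J|}N^{-2v'}\le CN^{-v-|J|}$, so \eqref{hyp} applies. By (i) again, the terms with $|U(E)|\ge v_0$ have total second moment at most $CN^{v_0}N^{-2v_0}$. Since $v_0$ is arbitrary, Markov's inequality handles them. \qed

\subsection{Proof of Lemma \ref{coef}}
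The invariance under relabelling follows from the exchangeability of $\theta$.

Only the typings whose range contains $U(E)$ contribute to $f_E=\E[f(\ba)\chi_E]$. For such a typing, choose $v$ vertices that carry the types in $U(E)$. If the typing is not injective, some further unmarked vertex shares its type with another vertex. By Lemma \ref{trees}-(i), these typings contribute at most $C(e+1)^{v+2}N^{-v-1}\rho^e$ to $h_T(\ba)$ on $\Omega_N$, where $e=e(T)$. So they contribute $O(N^{-v-1})$ to $f_E$.

For an injective typing, $\E[\chi_E\prod_{u\to v}\theta_{i_vi_u}]$ equals $p^e(\sigma/p)^{|E|}$ if the image of $T$ contains $E$, and it is zero otherwise. Let $\mathrm{emb}(E,T)\le(e+1)^v$ be the number of injections of $U(E)$ into the unmarked vertices that, together with $a_s\mapsto s$, send the arcs of $E$ to arcs of $T$. The injective typings whose image contains $E$ have proportion
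$$
\mathrm{emb}(E,T)\,N^{-v}\big(1+O((e+1)^2/N)\big).
$$

Let $g_T^\infty$ be defined as $g_T$, but with $L=\infty$. By Lemma \ref{trees}-(ii), $g_T^\infty\le C\Lambda_1^e$, and $|g_T^\infty-g_T|\le Ce^{-\beta L}\Lambda_1^{e}$ when $e\le L$. We obtain the stated expansion, with
$$
\gamma(E)=(\sigma/p)^{|E|}\sum_{T\in\cT_n}g^\infty_T\,p^{e(T)}\,\mathrm{emb}(E,T).
$$

Point (i) follows, since $E$ must embed in a rooted tree and time increases along arcs.

For (ii), it is enough to check that $g_T^\infty>0$ for the three trees listed. Let $s_0>0$ be a density point of $\{\phi>0\}$. Then $\phi$ has positive mass arbitrarily close to $s_0$ on both sides. Take $\Delta>2s_0$. For the first tree, place the marks near $-s_0/2$ and $s_0/2$. For the second, place the centre near $-s_0$, so that each child can fall in either bin. For the third, place the first mark near $-s_0$, the centre near $0$ and the other marks near $s_0$.

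For (iii), the two arc sets are themselves trees $T_+,T_-\in\cT_{2r}$. Every vertex of a tree in $\cT_n$ is a mark or an ancestor of a mark. So the trees in which $T_\pm$ embeds are obtained by adding a path above its root, and
$$
\gamma_\pm=\frac{\sigma^{2r+1}g^\infty_{T_\pm}}{1-\Lambda p}.
$$
Let $F(s)=\int_{-\infty}^s\phi$. Place $j$ at time $-s$, and let $x$ be the delay along the central arc. By monotone convergence, as $\Delta\to\infty$,
$$
g^\infty_{T_\pm}\longrightarrow\mu\int_0^\infty\!\!\int_0^\infty F(s)^r\,\phi(x)\,\big(\Lambda-F(s\mp x)\big)^r\,dx\,ds .
$$
Both limits are finite by \eqref{H}. We have $F(s-x)\le F(s+x)$ everywhere. When $s$ and $x$ are near $s_0$, the inequality is strict and $F(s)>0$. Hence $\gamma_+>\gamma_-$ for all large $\Delta$. \qed

\section{Proof of Lemma \ref{unif}}\label{appC}

Let $d\in\{r+1,r+2\}$ be the number of group coordinates. Then $d\ge3$, $|G|\ge cK^d$ and $\log|\mathbb U|\le CK\log N$. We treat in turn the sampling error and the terms of Lemma \ref{proj}-(ii).

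\smallskip
{\bf Step 1.} Apply Lemma \ref{noise} with $w=P^\perp u$ and $x=KL$, and take a union bound over $\mathbb U$. W.o.p., for all $u\in\mathbb U$,
$$
N|\la u,P^\perp(\hat f-f)\ra|\le CN^{r+2}\sqrt{\frac{KL}{t_*K^{r+1}}}=C\sqrt L\,\frac{K^{r/2}}{N^{r-1}}\le N^{-\delta},
$$
because $r-1\ge r/2$.

\smallskip
{\bf Step 2.} We show that $\max_uN|\la u,P^\perp(R_1+R_2)\ra|\le N^{-\delta}$ w.o.p. The tensor $R_1$ and the terms of $R_2$ with $|U|\ge3$ have norm $\prec N^{-3/2}$. By Lemma \ref{fourier}-(i) and \eqref{hyp}, the terms with $|U|=2$ and $U\not\subset\cH$ have norm $\prec\sqrt{KN}\,N^{-2}$. All these are negligible.

What remains is a linear combination, with coefficients $O(N^{-2})$, of tensors $S_E$ with two extra vertices. Only full patterns survive $P^\perp$, and for them $\|PS_E\|\prec NK^{-1/2}$. So it suffices to prove that, for such a pattern,
\begin{equation}\label{inj}
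\max_u|\la u,S_E\ra|\prec NK^{-1/4}.
\end{equation}

Since $d\ge3$, one of the extra vertices is adjacent to two group coordinates $s$ and $s'$. Fix all the other coordinates, and let $A$ be the resulting $K'\times K'$ slice of $S_E$. Then
$$
|\la u_s\otimes u_{s'},A\ra|^4\le X:=\frac1{(K')^4}\sum_{a,\tilde a\in G_s}\ \sum_{a',\tilde a'\in G_{s'}}A_{aa'}A_{\tilde aa'}A_{a\tilde a'}A_{\tilde a\tilde a'} .
$$
Expand the product as a sum over eight hidden indices. A term has mean zero unless each arc that touches a hidden individual occurs at least twice. So each hidden index must be repeated, which leaves $O(N^4)$ terms.

Suppose now that $a\ne\tilde a$ and $a'\ne\tilde a'$. In the first factor, one hidden index is adjacent to both $a$ and $a'$. It must occur again in the second factor and in the third. Then the eight indices take at most three values, which leaves $O(N^3)$ terms. The other quadruples have proportion $O(1/K)$.

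Hence $\E X\le CN^4/K$. As $X$ is a nonnegative polynomial of bounded degree, $X\prec N^4/K$. We obtain \eqref{inj} by averaging over the fixed coordinates, since a unit vector has mean absolute value at most $1$.

\smallskip
{\bf Step 3.} Fix $E\in\cE$ and $u\in\mathbb U$. Put $\epsilon=K^{-1/10}$ and
$$
\xi_l=\la P^\perp u,\chi_{E,l}\ra,\qquad \xi_l'=\xi_l\indiq_{\{|\xi_l|\le2\epsilon\}}.
$$
We show that $\sum_l\xi_l'$ is negligible. We work conditionally on $\theta_\cO$, so that the $\xi_l$ are independent and centred.

Up to the bounded scalar factor of $\chi_{E,l}$, the variable $\xi_l$ is a polynomial of degree $d$ with second moment at most $CK^{-d}$. By \eqref{hyp},
$$
\E[\xi_l^4]\le CK^{-2d},\qquad\E\exp(cK|\xi_l|^{2/d})\le C .
$$
In particular, $\E\xi_l'$ is smaller than any power of $1/N$.

Choose $\eta\in(0,1/30)$ such that $NK^{2\eta}\le K^r$, and put $\lambda=K^{1+\eta}$. Since $d\ge3$,
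$$
\lambda|\xi_l'|\le\lambda(2\epsilon)^{1/3}|\xi_l'|^{2/3}\le\tfrac c2K|\xi_l|^{2/d}.
$$
Taylor's formula and the Cauchy--Schwarz inequality then give $\E e^{\pm\lambda\xi_l'}\le1+C\lambda^2K^{-d}$. Moreover, $N\lambda^2K^{-d}\le K$ because $d\ge r+1$. Therefore
$$
\PP\Big(\Big|\sum_{l\in\cH}\xi_l'\Big|>K^{-\eta/2}\Big)\le2\exp\big(CK-K^{1+\eta/2}\big).
$$
By a union bound, $|\sum_l\xi'_l|\le K^{-\eta/2}$ for all $u\in\mathbb U$, w.o.p.

\smallskip
{\bf Step 4.} Put $\zeta_l=\la u,\chi_{E,l}\ra$. By Lemma \ref{proj}-(i), w.o.p.\ we have $|\xi_l-\zeta_l|\le K^{-2/5}$ for all $l$ and $u$. So the set $\cL'=\{l:|\xi_l|>2\epsilon\}$ is contained in $\cL(u)$. Replacing $\xi_l$ by $\zeta_l$ on $\cL'$ therefore costs at most $CK^{1/5}K^{-2/5}$. On $\cL(u)\setminus\cL'$ we have $|\zeta_l|\le3\epsilon$, so by \eqref{holder} these terms have total modulus at most $C\epsilon^{1/3}$. Together with Step 3, this gives
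$$
\la u,P^\perp S_E\ra=\sum_{l\in\cH}\xi_l=\sum_{l\in\cL(u)}\zeta_l+O(N^{-\delta}).
$$
We multiply by $\gamma(E)$, sum over $E\in\cE$, and add the bounds of Steps 1 and 2. \qed

\section{Proof of Lemma \ref{mask}}\label{appD}

Let $\sd$ be small, and write $\nu=\nu[\sd]$. Expanding \eqref{defnu}, we find
$$
\int F\,d\nu=\sum_{n=1}^{n_0}\frac1{n!}\int F(\{x_1,\dots,x_n\})\,j_n(x)\,\sm^n(dx),
$$
where
$$
j_n(x)=\sum_{i=0}^{n_0-n}\frac{(-1)^i}{i!}\int\sd_{n+i}(x,y)\,\sm^i(dy),\qquad|j_n|\le e\alpha_0V^{-n}.
$$
Let $\nu_*$ be the positive measure obtained by replacing $j_n$ by $e\alpha_0V^{-n}$. Its mass is at most $e^2\alpha_0$. So $|\Exp\nu|\le2\Exp\nu_*$ if $\alpha_0$ is small.

By the multivariate Mecke formula, $\sP_0*\Exp\nu$ has the density
$$
g(\xi)=e^{-\nu(1)}\sum_{\{\xi_1,\dots,\xi_i\}}\ \prod_{m=1}^ij_{|\xi_m|}(\xi_m)
$$
with respect to $\sP_0$. The sum runs over the collections of disjoint nonempty subsets of $\xi$, each with at most $n_0$ points, and it includes the empty collection. Let $g_*$ be the corresponding density for $\nu_*$.

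On $A=\{|\xi|\le4V\}$, the sum of $|j_{|S|}(S)|$ over the nonempty $S\subset\xi$ is at most $e^5\alpha_0$. So, if $\alpha_0$ is small, $g$ and $g_*$ take their values in $[1/2,2]$ on $A$. Under $\sP_0*\Exp\nu_*$, the mean of $e^{|\xi|}$ is at most $Ce^{(e-1)V}$, so $A^c$ has probability at most $Ce^{-V}$. We define $\sP[\sd]$ by the density $g\indiq_A/\int_Ag\,d\sP_0$. The first claim follows.

Let $g'$ correspond to $\sd'$. The divergence is at most the $\chi^2$ distance, and the densities are bounded above and below on $A$. Therefore
\begin{equation}\label{chi}
\KL(\sP[\sd]\,\|\,\sP[\sd'])\le C\int F^2d\sP_0,\qquad\text{where }F=(g-g')\indiq_A .
\end{equation}

For $s\in[0,1]$, put $\nu_s=\nu[s\sd+(1-s)\sd']$. For a configuration $\zeta$, put $F_\zeta=F(\cdot+\zeta)$. Differentiating the exponential series and using \eqref{defnu}, we get
$$
\frac d{ds}\int F\,d(\sP_0*\Exp\nu_s)=\int\Theta(\zeta)\,(\Exp\nu_s)(d\zeta),
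$$
where
$$
\Theta(\zeta)=\sum_{n=1}^{n_0}\frac1{n!}\int\E_{\sP_0}[D^n_xF_\zeta]\,(\sd_n-\sd_n')(x)\,\sm^n(dx).
$$
The isometry of Last and Penrose \cite[Theorem 1.1]{LP} states that, for $H\in L^2(\sP_0)$,
$$
\mathrm{Var}_{\sP_0}(H)=\sum_{n\ge1}\frac1{n!}\int\big(\E_{\sP_0}[D^n_xH]\big)^2\sm^n(dx).
$$
Put $\mathsf a^2=\sum_n\int(\sd_n-\sd_n')^2d\sm^n$. By the Cauchy--Schwarz inequality, $|\Theta(\zeta)|\le\mathsf a\,\E_{\sP_0}[F_\zeta^2]^{1/2}$. Since $|\Exp\nu_s|\le2\Exp\nu_*$, Jensen's inequality bounds the derivative by
$$
2\mathsf a\Big(\int F^2g_*\,d\sP_0\Big)^{1/2}\le3\mathsf a\Big(\int F^2d\sP_0\Big)^{1/2}.
$$
The integral of the derivative over $s\in[0,1]$ is $\int F(g-g')\,d\sP_0=\int F^2d\sP_0$. Hence $\int F^2d\sP_0\le9\mathsf a^2$, and \eqref{chi} gives the second claim. \qed

\end{document}
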